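# Unwrapping stationary random fields with values in a compact Riemannian manifold: the critical mixing rate and kernel estimation of the unwrapped density

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that spatial mixing imposes a rigid structure on manifold-valued data. Consider a continuous stationary field indexed by $\mathbb R^N$, $N\ge2$, with values in any compact Riemannian manifold. If its $\beta$-mixing rate is $r^{-\theta}$ with $\theta>1$, then it is the projection of a stationary ergodic field on the universal covering, whose law is unique up to a deck transformation. This fails for $\theta=1$. On homogeneous manifolds with infinite fundamental group, $\alpha$-mixing is enough, and summability of the rate is necessary and sufficient. On tori and other nonpositively curved manifolds, a kernel estimator recovers the density of the unwrapped field at the usual rate when $\theta>N+1$. The main step is a rigidity theorem for cocycles with values in an arbitrary countable group, proved by sequential prediction.

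**Keywords:** Random fields, Riemannian manifolds, Mixing condition, Universal covering, Cocycle rigidity, Kernel density estimator.

## 1. Introduction

Nonparametric inference from one realization of a spatial process usually rests on a mixing condition. Such a condition is meant to limit dependence without committing the statistician to a model. When the observations lie on a manifold, a basic question is which fields actually satisfy it.

Wind directions, wave directions and phases take their values in circles and tori. They are often modelled by *wrapping* a stationary Euclidean field around the manifold (Jona-Lasinio et al. (2012)). Wrapping looks like a special modelling choice: a continuous time series on the circle can be 1-dependent while its cumulated angle performs a random walk. Moreover, the law of a wrapped variable does not determine that of the unwrapped one.

Kernel density estimation for mixing Euclidean fields was developed by Tran (1990) and Carbon et al. (1997). Nefzi et al. (2025) carried their framework over to compact manifolds, with the estimator of Pelletier (2005). There the manifold enters only through its local geometry. Interactions between topology and dependence have been observed in other settings. Aizenman (1994) proved that correlations decay slowly in a planar spin model without vortices. Holroyd et al. (2017) used a height function to show that every finitary proper 3-colouring of $\mathbb Z^N$ has a coding radius with infinite second moment. Building on Schmidt (1995), Chandgotia and Thorat (2026) proved that continuous cocycles on strongly irreducible subshifts, with values in certain hyperbolic groups, are bounded perturbations of homomorphisms. Their theorem, the closest to ours, applies to finitely dependent fields on a finite alphabet.

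This paper proves that, with two or more spatial dimensions, wrapping is forced by mixing. The result holds for every fundamental group, needs no moment assumption, and identifies $1/r$ as the critical mixing rate. It has two statistical consequences. The unwrapped density is identifiable and can be estimated. Also, when the fundamental group is infinite, no such field has a law invariant under a transitive group of isometries.

Section 2 introduces the notation and the assumptions. The results are stated in Section 3 and proved in Section 4.

## 2. Technical background

Throughout, $\mathcal M$ is a compact connected Riemannian manifold without boundary, of dimension $d\ge1$ and injectivity radius $\mathrm{Inj}(\mathcal M)$. The field $X=(X_t,\ t\in\mathbb I)$ is strictly stationary, with $\mathbb I=\mathbb R^N$ or $\mathbb Z^N$ and $N\ge2$. It is defined on its path space $(\Omega,\mathbb P)$. The shifts are denoted by $T_t$, and $T=T_{e_1}$. The letter $C$ denotes constants that may change from line to line.

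### 2.1 Notations related to the universal covering

Let $\widetilde{\mathcal M}$ be the universal Riemannian covering of $\mathcal M$, and $\Gamma\cong\pi_1(\mathcal M)$ its group of deck transformations. We write $d_g$ for the distance on both manifolds.

If $\mathbb I=\mathbb R^N$, we call a field *regular* when its paths are continuous. If $\mathbb I=\mathbb Z^N$, we call it regular when its values at neighbouring sites are at distance less than $\mathrm{Inj}(\mathcal M)/2$. In that case the geodesic loop around each unit square has length less than $2\,\mathrm{Inj}(\mathcal M)$, so it is contractible.

A *lift* of $X$ is a regular $\widetilde{\mathcal M}$-valued field that projects onto $X$, possibly defined on an enlarged probability space. Every regular path has lifts, and $\Gamma$ permutes them simply transitively.

Fix a Borel section $\sigma:\mathcal M\to\widetilde{\mathcal M}$ and write a lift as $\widetilde X_i=\eta_i\sigma(X_i)$ with $\eta_i\in\Gamma$. The variables $c(i,j)=\eta_i^{-1}\eta_j$, for $i,j\in\mathbb Z^N$, do not depend on the lift. They satisfy:

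1. $c(i,j)\,c(j,k)=c(i,k)$;
2. $c(i,j)\circ T_k=c(i+k,j+k)$;
3. $c(i,j)$ is a measurable function of the restriction of $X$ to any lattice path from $i$ to $j$ (a polygonal line when $\mathbb I=\mathbb R^N$).

For any stationary field and any countable group $\Gamma$, we call a family with these three properties a *local cocycle*. We equip $\widetilde\Omega=\Omega\times\Gamma$ with the product $\widetilde{\mathbb P}$ of $\mathbb P$ and counting measure, and with the commuting measure-preserving actions

$$\gamma(\omega,\eta)=(\omega,\gamma\eta),\qquad T_i(\omega,\eta)=\big(T_i\omega,\ \eta\,c(0,i)(\omega)\big).$$

In the manifold case, $\widetilde\Omega$ is the space of lifted paths, and $\widetilde{\mathbb P}(A)$ is the expected number of lifts of $X$ belonging to $A$. Thus every shift $T_t$, $t\in\mathbb I$, acts on $\widetilde\Omega$ and preserves $\widetilde{\mathbb P}$.

### 2.2 Kernel density estimator for the unwrapped field

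Let $\mathcal I_{\mathbf n}\subset\mathbb Z^N$ be a rectangle with $\widehat{\mathbf n}$ sites. For a lift $\widetilde X$, Pelletier's estimator on the covering is

$$\widehat f_{\mathbf n}(x)=\frac1{\widehat{\mathbf n}h^d}\sum_{i\in\mathcal I_{\mathbf n}}\frac1{\vartheta_x(\widetilde X_i)}K\Big(\frac{d_g(x,\widetilde X_i)}h\Big),\qquad x\in\widetilde{\mathcal M},$$

where $\vartheta_x(\exp_xu)$ is the Jacobian of $\exp_x$ at $u$. Changing the lift only composes $\widehat f_{\mathbf n}$ with a deck transformation. Up to this ambiguity, $\widehat f_{\mathbf n}$ is computable from the data, which include the lattice edges when $\mathbb I=\mathbb R^N$.

### 2.3 Assumptions

For a compact set $E\subset\mathbb I$, let $|E|$ be its cardinality if $\mathbb I=\mathbb Z^N$, and the least number of unit balls covering it if $\mathbb I=\mathbb R^N$. Let $X_E$ be the restriction of $X$ to $E$. We write $\alpha(E,E')$ for the strong mixing coefficient of $X_E$ and $X_{E'}$. We write $\beta(E,E')\ge\alpha(E,E')$ for the total variation distance between their joint law and the product of their laws.

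We use $\beta$ as follows. Let $U$ and $U'$ be countably valued functions of $X_E$ and $X_{E'}$, and let $\Psi$ take values in $[0,1]$. Replacing $U'$ by an independent copy shows that some deterministic $u'$ satisfies

$$\mathbb E\Psi(U,u')\le\mathbb E\Psi(U,U')+\beta(E,E').\tag{2.1}$$

All mixing bounds below concern compact sets with $r=\mathrm{dist}(E,E')\ge1$.

**Assumption H1 (Regularity of the paths):** $X$ is regular.

**Assumption H2 (Mixing conditions):** For a positive nonincreasing function $\varphi$, one of the following holds.

1. $\beta(E,E')\le(|E|+|E'|)\varphi(r)$, the function $r\varphi(r)$ is nonincreasing, and $\sum_{r\ge1}\sqrt{\varphi(r)/r}<\infty$.
2. $\alpha(E,E')\le(|E|+|E'|)\varphi(r)$, $\sum_{r\ge1}\varphi(r)<\infty$, and the commutator subgroup of $\Gamma$ is finite.

**Assumption H3 (Setting for estimation):** $\varphi(r)=Cr^{-\theta}$ with $\theta>1$. Either $\mathcal M$ has nonpositive sectional curvature, or $\mathbb I=\mathbb R^N$ and $\Gamma$ is torsion-free.

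**Assumption H4 (Kernel and bandwidth):** $K\ge0$ is bounded and supported in $[0,1]$, $\int_{\mathbb R^d}K(\|u\|)du=1$, and $h\le\mathrm{Inj}(\mathcal M)/2$.

#### Some comments on these assumptions

1. **H1** is what makes unwrapping meaningful. It is not imposed in Nefzi et al. (2025). On $\mathbb R^N$ it requires no modulus of continuity.
2. In **H2**, the factor $|E|+|E'|$ gives a weaker condition than the usual $\min(|E|,|E'|)$. H2(1) allows every $\theta>1$, and even rates of order $r^{-1}(\log r)^{-a}$ with $a>2$.
3. The group condition in **H2(2)** holds for every homogeneous manifold $G/G_0$ with $G$ compact and connected. Indeed, the image of $\pi_1(G)$ is central and of finite index in $\Gamma$, and Schur's theorem applies.
4. The mixing assumption of Nefzi et al. (2025) gives $\varphi(r)=O(r^{-\theta})$ for some $\theta>2N$. On flat tori it therefore implies H2, H3 and the condition $\theta>N+1$ used below.

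## 3. Results

The first two statements concern any local cocycle with values in any countable group.

**Proposition 3.1.** *Under Assumption H2,*

$$\inf_{\ell\ge1}\ \max_{\gamma\in\Gamma}\ \mathbb P\big(c(0,\ell e_1)=\gamma\big)>0.$$

**Proposition 3.2.** *Under Assumption H2, there is a measurable set $A\subset\widetilde\Omega$ with the following properties, up to null sets.*

1. *The stabilizer $F$ of $A$ in $\Gamma$ is finite, and $A$ contains exactly $\mathrm{Card}(F)$ points above each $\omega$.*
2. *The sets $\gamma A$, $\gamma\in\Gamma/F$, partition $\widetilde\Omega$.*
3. *These sets are permuted by every automorphism of $(\widetilde\Omega,\widetilde{\mathbb P})$ that commutes with $T$ and normalizes the action of $\Gamma$.*

*In particular, if $\Gamma$ is torsion-free, there are a measurable map $b:\Omega\to\Gamma$ and a homomorphism $i\mapsto\gamma_i$ such that $c(0,i)=b^{-1}\gamma_i\,(b\circ T_i)$.*

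Applied to the cocycle of a manifold-valued field, they give our main result.

**Theorem 3.1 (Unwrapping).** *Under Assumptions H1 and H2, there are a lift $\widetilde X$ of $X$ and deterministic elements $\gamma_t\in\Gamma$ such that*

$$(\widetilde X_{u+t})_{u\in\mathbb I}\overset{d}{=}(\gamma_t\widetilde X_u)_{u\in\mathbb I}\qquad\text{for all }t\in\mathbb I.\tag{3.1}$$

*If $\mathbb I=\mathbb R^N$, or if $\mathcal M$ has nonpositive sectional curvature, then $\widetilde X$ is stationary and ergodic. In that case, the law of every stationary lift of $X$ is a mixture of the laws of $\gamma\widetilde X$, $\gamma\in\Gamma$.*

The next theorem, with $\varphi(r)=1/r$, shows that the exponent $1$ is critical for every $N\ge2$.

**Theorem 3.2 (Sharpness).** *Suppose that $\Gamma$ has an element of infinite order, that $r\varphi(r)$ is nonincreasing, and that $\sum_r\varphi(r)=\infty$. Then there is a continuous stationary field on $\mathbb R^N$ with values in $\mathcal M$ that satisfies*

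$$\beta(E,E')\le\min(|E|,|E'|)\,\varphi(r)$$

*and has no stationary lift.*

Combining the two theorems gives an exact criterion.

**Corollary 3.1.** *Let $\mathcal M$ be homogeneous with infinite fundamental group, and let $r\varphi(r)$ be nonincreasing. Every continuous stationary field on $\mathbb R^N$ with $\alpha(E,E')\le\min(|E|,|E'|)\varphi(r)$ has a stationary lift if and only if $\sum_r\varphi(r)<\infty$.*

For general $\Gamma$, we do not know whether $\alpha$ can replace $\beta$, nor what happens at the rates $r^{-1}(\log r)^{-a}$ with $1<a\le2$.

**Corollary 3.2 (Symmetries).** *Under Assumptions H1 and H2, suppose that the law of the field $X$ is invariant under a group $G$ of isometries of $\mathcal M$. If $G$ is transitive, then $\Gamma$ is finite. If $\mathcal M$ has nonpositive sectional curvature, then $G$ fixes a point.*

For example, a continuous stationary field of directions in the plane with a summable $\alpha$-mixing rate never has a law invariant under rotation of its values.

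We turn to estimation. Unwrapping costs exactly one power of the mixing rate.

**Theorem 3.3.** *Under Assumptions H1 to H3, for every $r\ge1$, the variable $\widetilde X_0$ coincides with probability at least $1-Cr^{1-\theta}$ with a function of $X_W$, where $W\subset B(0,r)$ and $|W|\le Cr$. Consequently, the strong mixing coefficient of $\widetilde X_0$ and $\widetilde X_t$ satisfies*

$$\alpha(\widetilde X_0,\widetilde X_t)\le C\|t\|^{1-\theta}.\tag{3.2}$$

*Here $C$ depends on the law of $X$. For every $\theta>1$, the order in (3.2) is attained by a field with values in the circle.*

**Corollary 3.3 (Unwrapped density).** *Under Assumptions H1 to H4 with $\theta>N+1$, suppose that $\widetilde X_0$ has a $C^2$ density $\widetilde f$ with square integrable Hessian. Then the estimator computed from any lift of the data satisfies*

$$\mathbb E\inf_{\gamma\in\Gamma}\big\|\widehat f_{\mathbf n}-\widetilde f\circ\gamma\big\|_{L^2(\widetilde{\mathcal M})}^2\le C\Big(h^4+\frac1{\widehat{\mathbf n}h^d}\Big).$$

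*For $h\asymp\widehat{\mathbf n}^{-1/(d+4)}$, this is $O(\widehat{\mathbf n}^{-4/(d+4)})$.*

This is the rate obtained by Nefzi et al. (2025) for the density of $X_0$, which records only the sum of $\widetilde f$ over each fibre.

Finally, Proposition 3.2 strengthens the bound $\mathbb ER^2=\infty$ of Holroyd et al. (2017, Theorem 2(ii)).

**Corollary 3.4.** *If a proper 3-colouring of $\mathbb Z^N$, $N\ge2$, is a finitary factor of an i.i.d. field, then its coding radius satisfies $\mathbb ER=\infty$.*

## 4. Proofs

We set $\varepsilon(r)=r\varphi(r)$. All lattice paths lie in the plane spanned by $e_1$ and $e_2$.

### Proof of Proposition 3.1 under H2(2)

Since the commutator subgroup is finite, we may pass to the quotient and assume that $\Gamma$ is abelian. We use additive notation and write $c(u,v)$ for $c(ue_1,ve_1)$. For a character $\chi$ of $\Gamma$, put $m_\chi(s)=\mathbb E\chi(c(0,s))$.

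For $s\ge2$ and $a=\lfloor s/2\rfloor$, we have

$$c(0,s)-c(a,s+a)=c(0,a)-c(s,s+a).$$

The two terms on the left can be read along rectangular arches of height $a$, one above the axis and one below it. The two terms on the right can be read along the axis. In both cases the two paths have size at most $Ca$ and are at distance at least $a$. Applying $\chi$ and the covariance inequality for bounded variables gives, uniformly in $\chi$,

$$\big|\,|m_\chi(s)|^2-|m_\chi(a)|^2\big|\le C\varepsilon(a).$$

We iterate until the argument is at most $s_0$. The successive values of $a$ lie in distinct dyadic intervals, and $\sum_k2^k\varphi(2^k)<\infty$. So for $s_0$ large enough and all $s$,

$$|m_\chi(s)|^2\ge\min_{1\le a\le s_0}|m_\chi(a)|^2-\tfrac14.$$

The right side is at least $1/2$ on a neighbourhood $V$ of the trivial character. Parseval's identity on the compact dual group now yields

$$\max_\gamma\mathbb P(c(0,s)=\gamma)\ge\sum_\gamma\mathbb P(c(0,s)=\gamma)^2=\int|m_\chi(s)|^2d\chi\ge\tfrac12\mathrm{Haar}(V)>0.\qquad\square$$

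### Proof of Proposition 3.1 under H2(1)

We show that increments over distance $2s$ are hardly more difficult to predict than increments over distance $s$.

For an integer $s\ge1$, put $x_j=jse_2$ and $g_j=c(x_{j-1},x_j)$. Let $L\ge2$, to be chosen later. The loss of a probability $q$ on $\Gamma$, when the outcome is $\gamma$, is defined by

$$\lambda(q,\gamma)=-\frac1L\log\big(e^{-L}+(1-e^{-L})q(\gamma)\big)\in[0,1].$$

Note that $e^{-L\lambda(q,\gamma)}$ is affine in $q$. Set

$$\lambda_j(s)=\inf_q\mathbb E\lambda\big(q(g_1,\dots,g_{j-1}),g_j\big),\qquad\Lambda(s,n)=\frac1n\sum_{j=1}^n\lambda_j(s),$$

where $q$ ranges over the maps from $\Gamma^{j-1}$ to probabilities on $\Gamma$. By stationarity, $\lambda_j(s)$ is nonincreasing in $j$. Hence $\Lambda(s,n)$ is nonincreasing in $n$.

In Steps 1 and 2 we assume

$$\Lambda(s,n)\le\tfrac1{100},\qquad n\varepsilon(s)\le c_0,\tag{4.1}$$

where $c_0$ is a small absolute constant. The constants $C$ in these steps are absolute. In particular, they do not depend on $L$.

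**Step 1.** *There is a set $S\subset\Gamma$ such that*

$$\mathrm{Card}(S)\le e^{2L},\qquad\mathbb P(g_1\in S)\ge\tfrac9{10}.\tag{4.2}$$

Since $\lambda_n(s)\le1/100$, some forecast $q$ of $g_n$ has expected loss at most $1/50$. For $w\in\Gamma^{n-1}$, let $Q(w)=\{\gamma:q(w)(\gamma)\ge e^{-L}\}$. This set has at most $e^L$ elements, and an outcome outside it costs at least $1-(\log2)/L\ge1/2$. So each of the events

$$g_n\in Q(g_1,\dots,g_{n-1}),\qquad g_{n+1}\in Q(g_2,\dots,g_n)$$

fails with probability at most $1/25$. When both hold, $g_{n+1}$ belongs to a set of at most $e^{2L}$ elements determined by $(g_1,\dots,g_{n-1})$ alone.

The segments $[x_0,x_{n-1}]$ and $[x_n,x_{n+1}]$ are at distance $s$, so their $\beta$-coefficient is at most $Cn\varepsilon(s)\le1/50$. Now (2.1) gives (4.2).

**Step 2.** *We have*

$$\Lambda(2s,n)\le\Lambda(s,n)+C\Big(\frac1n+n\varepsilon(s)\Big).\tag{4.3}$$

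For $1\le j\le n$, consider the increments between even sites and between odd sites:

$$a_j=c(x_{2j-2},x_{2j})=g_{2j-1}g_{2j},\qquad b_j=c(x_{2j-1},x_{2j+1})=g_{2j}g_{2j+1}.\tag{4.4}$$

The sequence $\mathbf a=(a_j)$ can be read on a comb, whose teeth join $x_{2j}$ to $x_{2j}+se_1$ and whose spine joins the points $x_{2j}+se_1$. The sequence $\mathbf b=(b_j)$ can be read on the analogous comb that leaves the odd sites in the direction $-e_1$. The combs have size at most $Cns$ and are at distance $s$. Their $\beta$-coefficient is therefore at most $Cn\varepsilon(s)$.

We first predict $a_1,\dots,a_n$ in turn with the help of $\mathbf b$, and then remove this help. Fix forecasts $q_{2j}$ of $g_{2j}$ based on $g_1,\dots,g_{2j-1}$, and let $\ell_j$ be their random losses.

To each pair $z=(i,\gamma)\in\{1,\dots,n\}\times S$ we attach an *expert*, who believes that $g_{2i-1}=\gamma$. In rounds $j\le i$, it announces a fixed probability. In a round $j>i$, it solves the relations (4.4) forwards and backwards from its belief. This produces values $g_1',\dots,g'_{2j-1}$ that depend only on $z$, $\mathbf b$ and $a_1,\dots,a_{j-1}$. It then announces

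$$p_j^z(u)=q_{2j}(g_1',\dots,g_{2j-1}')\big((g'_{2j-1})^{-1}u\big),\qquad u\in\Gamma.$$

If its belief is correct, its total loss is at most $i+\sum_j\ell_j$.

We combine the experts by the classical mixture forecaster (see Cesa-Bianchi and Lugosi (2006)). Take initial weights $w_1(i,\gamma)$ proportional to $2^{-i}$, with sum $1$, so that $w_1(i,\gamma)\ge2^{-i}e^{-2L}$. Define

$$W_j=\sum_zw_j(z),\qquad p_j=\frac1{W_j}\sum_zw_j(z)p_j^z,\qquad w_{j+1}(z)=w_j(z)e^{-L\lambda(p_j^z,a_j)}.$$

Since $e^{-L\lambda}$ is affine, $e^{-L\lambda(p_j,a_j)}=W_{j+1}/W_j$. Multiplying over $j$ and using $W_{n+1}\ge w_{n+1}(z)$, we get, for every $z=(i,\gamma)$,

$$\sum_j\lambda(p_j,a_j)\le\sum_j\lambda(p_j^z,a_j)+i+2.$$

Let $I$ be the first $i\le n$ with $g_{2i-1}\in S$, and let $I=n+1$ if there is none. Then

$$\sum_j\lambda(p_j,a_j)\le\sum_j\ell_j+2I+2,\tag{4.5}$$

the case $I=n+1$ being trivial.

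The segment carrying $g_{2m-1}$ is at distance $s$ from the union of those carrying $g_1,g_3,\dots,g_{2m-3}$. By (4.2), for $1\le m\le n$,

$$\mathbb P(I>m)\le\tfrac1{10}\mathbb P(I>m-1)+Cn\varepsilon(s).$$

Hence $\mathbb EI\le2+Cn^2\varepsilon(s)$.

The average loss $\Psi(\mathbf a,\mathbf b)=n^{-1}\sum_j\lambda(p_j,a_j)$ is defined on all of $\Gamma^n\times\Gamma^n$ and lies in $[0,1]$. By (2.1) and (4.5), some deterministic sequence $\mathbf b_0$ satisfies

$$\mathbb E\Psi(\mathbf a,\mathbf b_0)\le\frac1n\sum_j\mathbb E\ell_j+C\Big(\frac1n+n\varepsilon(s)\Big).$$

With $\mathbf b_0$ fixed, $p_j$ depends only on $a_1,\dots,a_{j-1}$. The left side is thus at least $\Lambda(2s,n)$. Optimizing over the $q_{2j}$ and using $\lambda_{2j}(s)\le\lambda_j(s)$ gives (4.3).

**Step 3 (Iteration).** Let $\varepsilon_k=\varepsilon(2^k)$ and $n_k=\lceil\varepsilon_k^{-1/2}\rceil$. By H2(1), the sequence $n_k$ is nondecreasing and $\sum_k\sqrt{\varepsilon_k}<\infty$. Choose $k_0$ so that $n_k\varepsilon_k\le c_0$ for $k\ge k_0$ and, with the constant of (4.3),

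$$C\sum_{k\ge k_0}\big(n_k^{-1}+n_k\varepsilon_k\big)\le\tfrac1{200}.$$

Only now do we choose $L$. Forecasting $g_1$ by its own law and applying dominated convergence shows that $\lambda_1(2^{k_0})\to0$ as $L\to\infty$. We fix $L$ such that $\Lambda(2^{k_0},n_{k_0})\le1/200$.

Since $\Lambda(2^{k+1},n_{k+1})\le\Lambda(2^{k+1},n_k)$, induction using (4.3) shows that (4.1) holds for $(s,n)=(2^k,n_k)$ and all $k\ge k_0$. So (4.2) holds at all these scales, with the same $L$.

**Step 4 (All distances).** Given $\ell\ge1$, take $s=2^k\ge\ell$ with $k\ge k_0$ large, and let $S$ be as in (4.2). Put $U=c(0,\ell e_1)$ and $U'=c(se_2,se_2+\ell e_1)$. Then

$$U=c(0,se_2)\,U'\,c(\ell e_1,\ell e_1+se_2)^{-1},$$

so $U\in SU'S^{-1}$ with probability at least $8/10$. The segments carrying $U$ and $U'$ have $\beta$-coefficient at most $C\varepsilon(s)\le1/10$. By (2.1), $U$ lies with probability at least $7/10$ in a deterministic set of at most $e^{4L}$ elements. Some value of $U$ therefore has probability at least $\frac7{10}e^{-4L}$. $\square$

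### Proof of Proposition 3.2

The passage from two independent copies to a single one follows the weak mixing argument of Popa (2007); see also Furman (2007).

Call a countable partition of $\widetilde\Omega$ *admissible* if its atoms have finite positive measure and are permuted by $\Gamma$ and by $T$. By H2, $T$ is mixing on $\Omega$. Hence $T\times T$ and all nonzero powers of $T$ are ergodic.

**Step 1.** *An admissible partition exists.*

On $\Omega\times\Omega\times\Gamma$, consider the measure-preserving map

$$(\omega,\omega',u)\mapsto\big(T\omega,\ T\omega',\ c(0,e_1)(\omega)^{-1}\,u\,c(0,e_1)(\omega')\big).$$

The inner product of $\mathbf 1_{\{u=1\}}$ with its $\ell$-th iterate is $\sum_\gamma\mathbb P(c(0,\ell e_1)=\gamma)^2$. By Proposition 3.1, this is bounded away from zero. The mean ergodic theorem therefore provides a nonzero invariant function $\Phi\in L^2$.

Define $v:\widetilde\Omega\to\mathcal H=L^2(\widetilde\Omega)$ by

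$$v(\omega,\eta)(\omega',\eta')=\Phi(\omega,\omega',\eta^{-1}\eta').$$

For the commuting unitary actions of $\Gamma$ and $T$ on $\mathcal H$, we have $v\circ\gamma=\gamma v$ and $v\circ T=Tv$. The function

$$D(\omega,\omega')=\inf_{\gamma\in\Gamma}\|v(\omega,1)-\gamma v(\omega',1)\|$$

is thus $T\times T$-invariant, hence almost surely constant. Since $\mathcal H$ is separable, the law of $v(\cdot,1)$ charges balls of arbitrarily small radius, so the constant is zero. By Fubini's theorem, $v$ takes almost all its values in the closure of one orbit $\Gamma v_0$, and $v_0\ne0$.

The representation of $\Gamma$ on $\mathcal H$ is a multiple of the regular representation. So $\langle\gamma v_0,w\rangle\to0$ for every $w$ as $\gamma$ leaves finite sets. It follows that $\Gamma v_0$ is closed and that $v_0$ has a finite stabilizer. The level sets of $v$ then form an admissible partition.

**Step 2.** *There is a finest admissible partition.*

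In an admissible partition, the union of a $\Gamma$-orbit of atoms has the form $\Omega'\times\Gamma$. These sets $\Omega'$ partition $\Omega$, have positive probability and are permuted by $T$. Each is therefore fixed by a nonzero power of $T$, and so equals $\Omega$. Thus $\Gamma$ is transitive on the atoms.

If $A$ is an atom with stabilizer $F$, it follows that $\{\eta:(\omega,\eta)\in A\}$ is a coset of $F$ for almost every $\omega$. In particular, $\widetilde{\mathbb P}(A)=\mathrm{Card}(F)$ is a positive integer.

Choose an admissible partition $\mathcal P$ for which this integer is minimal. The common refinement of two admissible partitions is admissible, so $\mathcal P$ refines every admissible partition. An automorphism that commutes with $T$ and normalizes $\Gamma$ preserves admissibility and measure, so it maps $\mathcal P$ to itself. Any atom $A$ of $\mathcal P$ has properties 1 to 3.

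If $\Gamma$ is torsion-free, then $F$ is trivial and $A$ is the graph of a map $b$. The relations $T_iA=\gamma_iA$ give the last assertion. $\square$

### Proof of Theorem 3.1

Let $\widetilde X$ have law $\widetilde{\mathbb P}(\cdot\cap A)/\mathrm{Card}(F)$. This law projects onto $\mathbb P$. By Proposition 3.2, $T_tA=\gamma_tA$ for some $\gamma_t\in\Gamma$, which is (3.1).

Suppose that $\mathbb I=\mathbb R^N$. The shifts form a strongly continuous unitary group on $L^2(\widetilde\Omega)$, so $t\mapsto\widetilde{\mathbb P}(A\cap T_tA)$ is continuous. It takes only the values $0$ and $\mathrm{Card}(F)$. Hence $T_tA=A$ for all $t$.

Suppose now that $\mathbb I=\mathbb Z^N$ and that the curvature is nonpositive. Then $\Gamma$ is torsion-free, and every $\gamma\ne1$ translates an axis that covers a closed geodesic (Bridson and Haefliger (1999), Chapter II.6). Therefore

$$d_g(x,\gamma^nx)\ge2n\,\mathrm{Inj}(\mathcal M)\qquad\text{for all }x\in\widetilde{\mathcal M},\ n\ge1.$$

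On the other hand, $\widetilde X_{ne_k}$ has the law of $\gamma_{e_k}^n\widetilde X_0$, and lies within $n\,\mathrm{Inj}(\mathcal M)/2$ of $\widetilde X_0$. Letting $n\to\infty$ forces $\gamma_{e_k}=1$. So $\widetilde X$ is stationary in both cases.

If $A'\subset A$ is shift-invariant, the $\Gamma$-translates of $A'$ and $A$ generate an admissible partition. Since $\mathcal P$ is the finest one, $A'$ is null or equal to $A$. This proves ergodicity.

Finally, the law of any stationary lift projects onto $\mathbb P$, so it is absolutely continuous with respect to $\widetilde{\mathbb P}$. Its density is shift-invariant, hence constant on each $\gamma A$. $\square$

### Proof of Theorem 3.2

We use Poisson balls with random signs, in the spirit of Freivogel and Kleban (2009). Let $(p,R)$ range over a Poisson process on $\mathbb R^N\times[1,\infty)$ with intensity

$$\mu(dp,dR)=c_1\,\varphi(4R)R^{-N}dp\,dR,$$

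and give its points independent uniform signs $\xi$. Let $\psi(u)=\min(1,\max(0,1-u))$ and $\psi_t(p,R)=\psi(\|t-p\|-R)$. The *shell* of $(p,R)$ is the set $\{t:R\le\|t-p\|\le R+1\}$.

For fixed $R$, the centres whose shell meets a compact set $E$ have volume at most $C|E|R^{N-1}$. Since $r\varphi(r)$ is nonincreasing, for $r\ge1$,

$$\mu\{R\ge r/4,\ \text{the shell meets }E\}\le Cc_1|E|\int_r^\infty\frac{\varphi(u)}u\,du\le Cc_1|E|\varphi(r).\tag{4.6}$$

In particular, only finitely many shells meet any compact set.

Let $\kappa:\mathbb R/\mathbb Z\to\mathcal M$ be a loop representing an element of infinite order, and define

$$X_t=\kappa\Big(\sum\big(\xi\,\psi_t(p,R)\bmod1\big)\Big).$$

Only the shells containing $t$ contribute. So $X$ is continuous and stationary, and $X_E$ depends only on the signed points whose shell meets $E$.

A shell meeting two sets $E,E'$ at distance $r$ has $R\ge r/4$. Resampling all such points when computing $X_{E'}$ makes it independent of $X_E$. By (4.6), this changes $X_{E'}$ with probability at most $2Cc_1\min(|E|,|E'|)\varphi(r)$. The mixing bound follows for small $c_1$.

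Every lift of $X$ has the form $\widetilde\kappa(u_0+H_t)$, where $\widetilde\kappa:\mathbb R\to\widetilde{\mathcal M}$ lifts $\kappa$ and $H_t=\sum\xi(\psi_t-\psi_0)$. Each point with $\|p\|<R$ and $2R+1\le\|t\|$ contributes an independent sign to $H_t$. The number of these points is Poisson, with mean proportional to

$$\int_1^{(\|t\|-1)/2}\varphi(4R)\,dR\longrightarrow\infty.$$

The other terms are independent of these, so $|H_t|\to\infty$ in probability.

Since $\kappa$ has infinite order and $\Gamma$ acts properly, $d_g(\widetilde\kappa(u),\widetilde\kappa(u'))\to\infty$ uniformly as $|u-u'|\to\infty$. Thus $d_g(\widetilde X_0,\widetilde X_t)\to\infty$ in probability for every lift. For a stationary lift these distances would be tight. $\square$

### Proof of Corollary 3.1

Here $\Gamma$ is infinite, finitely generated, and has a centre of finite index. It therefore has an element of infinite order and a finite commutator subgroup. Theorems 3.1 and 3.2 apply. $\square$

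### Proof of Corollary 3.2

A lift $\widetilde g$ of $g\in G$ acts on $\widetilde\Omega$, preserves $\widetilde{\mathbb P}$, commutes with $T$ and normalizes $\Gamma$. It therefore permutes the sets $\gamma A$. After composition with a deck transformation, it fixes $A$.

The lifts that fix $A$ thus form a group $\widetilde G$ projecting onto $G$, and $\widetilde G$ preserves the law of $\widetilde X_0$. A ball of probability greater than $1/2$ meets all its images under $\widetilde G$. Hence $\widetilde G$ has compact closure in the isometry group.

If $G$ is transitive, an orbit of this closure is a compact submanifold projecting onto $\mathcal M$. It has dimension $d$, so it equals $\widetilde{\mathcal M}$, and $\Gamma$ is finite. If the curvature is nonpositive, Cartan's theorem gives a fixed point of $\widetilde G$, whose projection is fixed by $G$. $\square$

### Proof of Theorem 3.3

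Under H3, $F$ is trivial and $A$ is shift-invariant. So $\widetilde X_0$ is a function of $X$, and $\widetilde X_t=\widetilde X_0\circ T_t$. We improve a local approximation of this function by majority votes, using a standard renormalization scheme.

A *guess* with window $W\ni0$ is a function $G$ of $X_W$ with values in the fibre above $X_0$. For a site $i$, let $G^i$ be the lift of the whole path that passes through $G\circ T_i$ at $i$. The event $G^i=G^j$ is determined by $X$ on $W+i$, on $W+j$, and on any lattice path from $i$ to $j$.

Fix $\delta>0$. The fibre is countable, so some guess $G_0$ with bounded window $W_0$ satisfies $\mathbb P(G_0\ne\widetilde X_0)\le\delta$. Take a large integer $R_0$ with $|W_0|\le2R_0$ and $W_0\subset B(0,R_0/4)$, and put $R_k=5^kR_0$.

Define $G_{k+1}^0$ as the common value of $G_k^{-R_ke_1}$ and $G_k^{R_ke_1}$ if they agree, and as $G_k^0$ otherwise. The window $W_{k+1}$ consists of three translates of $W_k$ and the segment joining their centres. By induction,

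$$|W_k|\le2R_k,\qquad W_k\subset B(0,R_k/4).$$

Let $D_k=\max_{e\in\{e_1,e_2\}}\mathbb P(G_k^0\ne G_k^{R_ke})$. In the grid $R_k\{-1,\dots,6\}^2$, call an edge $\{i,j\}$ *bad* if $G_k^i\ne G_k^j$.

Suppose that no two bad edges are vertex-disjoint. The grid has no triangles, so all bad edges share one vertex. The grid stays connected when this vertex is removed, so all other vertices carry the same lift. The majority votes at $0$, $R_{k+1}e_1$ and $R_{k+1}e_2$ then agree.

The states of two vertex-disjoint edges depend on sets of size at most $CR_k$, at distance at least $R_k/2$. A union bound gives

$$D_{k+1}\le C_1\big(D_k^2+R_k^{1-\theta}\big),\qquad D_0\le2\delta,$$

with $C_1$ independent of $\delta$ and $R_0$. For $\delta$ small and $R_0$ large, induction gives $C_1D_k\le\frac12 5^{1-\theta}$ for all $k$, and then

$$D_k\le C\big(\delta+R_0^{1-\theta}\big)5^{k(1-\theta)}.$$

Moreover, $\mathbb P(G_{k+1}\ne G_k)\le D_k$. So $G_k$ is almost surely eventually equal to a limit $G_\infty$, and $\mathbb P(G_k\ne G_\infty)=O(R_k^{1-\theta})$.

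Let $B=\{G_\infty=\widetilde X_0\}$. For $\delta$ small and $R_0$ large, $\mathbb P(B)\ge1-\delta-\sum_kD_k>0$. Also,

$$\mathbb P(B\,\triangle\,T^{-R_k}B)\le\mathbb P\big(G_\infty^0\ne G_\infty^{R_ke_1}\big)\longrightarrow0.$$

By mixing, the left side tends to $2\mathbb P(B)(1-\mathbb P(B))$. Hence $\mathbb P(B)=1$, which proves the first assertion. Applying it at $0$ and at $t$ with $r=\|t\|/4$, and then H2 to the two windows, gives (3.2).

For optimality, use the construction of Theorem 3.2 on $\mathcal M=\mathbb R/\mathbb Z$, with $\kappa$ the identity and $\varphi(r)=r^{-\theta}$. The sum $Y_t=\sum\xi\psi_t$ is now locally finite. It is a stationary ergodic lift, so it has the law of $\widetilde X$ up to an integer translation. With $m=\mathbb Ee^{\mathrm iY_0}>0$, the Poisson exponential formula gives

$$\mathbb Ee^{\mathrm i(Y_0-Y_t)}=m^2\exp\int\big[(1-\cos\psi_0)(1-\cos\psi_t)+\sin\psi_0\sin\psi_t\big]d\mu.$$

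The integrand is nonnegative, and $\mu(\psi_0=\psi_t=1)\ge C^{-1}\|t\|^{1-\theta}$ for $\|t\|\ge1$. The covariance of $e^{\mathrm iY_0}$ and $e^{\mathrm iY_t}$ is thus at least of this order, and so is $\alpha(Y_0,Y_t)$. $\square$

### Proof of Corollary 3.3

It suffices to bound $\mathbb E\|\widehat f_{\mathbf n}-\widetilde f\|_2^2$ for the stationary lift. Write $\widehat f_{\mathbf n}=\widehat{\mathbf n}^{-1}\sum_iZ_i$, where $Z_i\in L^2(\widetilde{\mathcal M})$ is a function of $\widetilde X_i$. Since $\widetilde{\mathcal M}$ covers a compact manifold, $\|Z_i\|_2^2\le Ch^{-d}$.

For bounded variables $U,V$ in a separable Hilbert space, Dehling and Philipp (1982) give

$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\,\alpha(U,V)\,\|U\|_\infty\|V\|_\infty$$

with an absolute constant. Together with (3.2) and $\theta-1>N$, this yields

$$\mathbb E\|\widehat f_{\mathbf n}-\mathbb E\widehat f_{\mathbf n}\|_2^2\le\frac C{\widehat{\mathbf n}h^d}\Big(1+\sum_{i\ne0}\|i\|^{1-\theta}\Big)\le\frac C{\widehat{\mathbf n}h^d}.$$

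For the bias, $\mathbb E\widehat f_{\mathbf n}(x)=\int K(\|u\|)\widetilde f(\exp_x(hu))\,du$. We expand along geodesics. The linear term vanishes by symmetry, and Jensen's inequality gives

$$|\mathbb E\widehat f_{\mathbf n}(x)-\widetilde f(x)|^2\le h^4\int_0^1\!\!\int K(\|u\|)\,\big\|\mathrm{Hess}\widetilde f(\exp_x(\tau hu))\big\|^2du\,d\tau.$$

By Liouville's theorem, the geodesic flow preserves the measure $K(\|u\|)\,du\,dx$ on the tangent bundle. The integral of the right side over $x$ is therefore $h^4\|\mathrm{Hess}\widetilde f\|_2^2$. $\square$

### Proof of Corollary 3.4

Suppose that $\mathbb ER<\infty$. Truncating the coding radii gives $\alpha(E,E')\le C(|E|+|E'|)\,\mathbb P(R\ge r/2)$, and this rate is summable.

For neighbours $i,j$, let $c(i,j)=\pm1$ be congruent modulo $3$ to the difference of their colours. The sum around a unit square is even, divisible by $3$, and at most $4$ in absolute value, so it vanishes. We obtain a local cocycle with values in $\mathbb Z$, and H2(2) holds.

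By Proposition 3.2, $c(0,e_1)=\rho+b\circ T-b$, with $\rho\in\mathbb Z$ and $b$ integer-valued. The ergodic theorem gives $\rho=\mathbb Ec(0,e_1)\in\{-1,0,1\}$. If $\rho=\pm1$, then $c(0,e_1)$ is constant, and the colours cycle with period $3$ along $e_1$. If $\rho=0$, then $(-1)^b$ changes sign under $T$. Both cases contradict the fact that $T$ is mixing. $\square$
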